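# Counterfactual Invariants of Generic Continuous Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual invariance is a standard target for robust and fair prediction, but a causal model need not admit any useful invariant representation. Fawkes and Evans showed that in almost every discrete model the only invariants are functions of non-descendants of the intervened variable, and asked what happens in general. We answer this for smooth models on any directed acyclic graph, with any set of hidden variables, when each mechanism is invertible in its own noise. If the intervened variable is observed or continuous, the measurable invariants of almost every such model are exactly the functions of the observed non-descendants and of the residuals of fully observed mechanisms. If it is hidden and discrete, further invariants appear. We characterize these too, and for additive noise we find the sharp number of contexts at which they vanish.

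## 1 Introduction

A representation is counterfactual-invariant if it would not have changed had a spurious or protected variable $Z$ been different. This requirement underlies counterfactual fairness [Kusner et al., 2017] and causal approaches to out-of-distribution robustness [Veitch et al., 2021]. Two constructions are standard: use the non-descendants of $Z$, or use noise terms recovered as residuals [Kusner et al., 2017; Plečko and Meinshausen, 2020]. For discrete $Z$, Veitch et al. [2021] show that a maximal invariant exists. Von Kügelgen et al. [2021] identify an invariant content block when the data are assumed to be an invertible mixture of content and style.

The closest earlier work is by Fawkes and Evans [2023]. They prove that in almost every discrete model, every invariant is a function of the non-descendants of $Z$. They then ask which general causal models admit non-constant invariants, and whether such models are special exceptions. Their proof takes a union over finitely many candidate functions, so it does not apply to continuous variables. Their conclusion also fails there, because of residuals.

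In this work, we answer their question for smooth models using an idea of Mouli et al. [2022], who studied bias in data augmentation. They observe that an invariant must respect *every* context that could explain an input. These overlapping constraints can chain together and force it to be constant, whereas a single guessed context imposes weaker constraints. We turn this observation into a way of erasing noise variables. Each possible value of a hidden cause gives a direction along which an invariant cannot change. Generically, these directions span all the noise that the hidden cause makes ambiguous (Theorem 1). When only finitely many contexts are possible, the chains form a countable group, which we analyze separately (Theorem 2).

## 2 Counterfactual Invariance

We first fix the class of models and the meaning of "almost every".

**Structural causal model.** Consider a directed acyclic graph on $\{Z\}\cup V$, with $V=\{1,\dots,n\}$ in topological order. The variable $Z$ ranges either over $\mathbb R$ or over a finite set of $k\ge2$ values. Each $v\in V$ carries a real variable
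$$X_v=f_v(X_{\mathrm{pa}(v)},U_v),$$
where $\mathrm{pa}(v)$ may include $Z$. We assume that $f_v$ is smooth, that $\partial_u f_v>0$, and that $u\mapsto f_v(p,u)$ is onto $\mathbb R$. The noise vector $U$ has a positive density.

A set $O\subseteq V$ is observed and the other nodes are hidden. The variable $Z$ may be either. Hidden nodes can represent confounders, mediators or additional noise.

**Counterfactuals.** Setting $Z=z$ and keeping the noise fixed gives $X(z)=F_z(U)$. The map $F_z$ is a diffeomorphism of $\mathbb R^n$. It is triangular: its $v$-th coordinate depends only on $u_{\le v}$. The mechanism of $Z$ plays no role.

**Definition 1** (Invariant representation [Veitch et al., 2021]). A Borel function $\Gamma$ with values in a Euclidean space is *invariant* if, for all $z,z'$,
$$\Gamma(X_O(z),z)=\Gamma(X_O(z'),z')\quad\text{almost surely.}$$
If $Z$ is hidden, $\Gamma$ may not use its second argument. We identify representations that agree almost everywhere for each $z$.

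**Generic models.** We use finite-dimensional perturbations, as in the theory of prevalence [Hunt et al., 1992].

**Definition 2** (Almost every perturbation). For each $v$, let $\mathcal Q_v$ be a finite-dimensional space of smooth functions of $X_{\mathrm{pa}(v)}$ that can interpolate arbitrary values and gradients at any $n_0$ or fewer distinct points. Here $n_0$ is a sufficiently large number depending only on the graph and on $k$, and gradients are taken in the real arguments. A perturbation $\theta\in\prod_v\mathcal Q_v$ replaces $f_v(p,u)$ by $f_v(p,u)+\theta_v(p)$. "Almost every" refers to Lebesgue measure on $\prod_v\mathcal Q_v$.

Polynomials of degree at most $2n_0$ qualify, with separate coefficients for each value of a discrete parent $Z$. So do their products with a Gaussian, which give uniformly small perturbations. Additive noise models remain additive. Our results hold around *every* starting model.

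## 3 Example: A Hidden Cause Removes All Invariants

Let $Z\in\{0,1\}$ be observed, let $H$ be hidden, and let
$$X=U+H+Z(1+\varepsilon H).$$
For $\varepsilon=0$, the representation $X-Z$ is invariant. For $\varepsilon\ne0$, a machine that guesses one value $\hat h(x)$ of $H$ would pair the input $(x,0)$ with the single counterfactual $(x+1+\varepsilon\hat h(x),1)$. However, every value of $H$ is possible, and the pair $(X(0),X(1))$ has a positive density. Invariance therefore forces $\Gamma(x,0)=\Gamma(x',1)$ for almost all $(x,x')$, so $\Gamma$ is constant.

In a larger graph, one hidden scalar may have many children, and the counterfactuals of an input then fill only a curve. We will show that it still erases the noise of every child that descends from $Z$. Table 1 lists some consequences.

| Graph ($H$ hidden) | $Z$ | Generic maximal invariant |
|---|---|---|
| $Z\to X_i\leftarrow H$ for $i\le d$ | any | constant |
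| $Z\to X_1\to X_2$ | observed | $(U_1,U_2)$ |
| $Z\to X_1\to X_2$ | hidden, real | $U_2$ |
| $Z\to X_i$ for $i\le d$ | hidden, $k\le d+1$ | $X$ modulo a lattice of rank $k-1$ |
| $Z\to X_i$ for $i\le d$ | hidden, $k\ge d+2$ | constant |

*Table 1: Invariants of almost every additive noise model on some small graphs.*

## 4 Invariants of a Generic Model

Let $D\subseteq V$ be the set of descendants of $Z$, and let $N=V\setminus D$.

**Definition 3** (Ambiguous, recoverable and core nodes).

- The *ambiguous* set $A$ consists of the nodes of $D$ that are hidden or have a hidden parent in $V$.
- The *recoverable* set $R$ consists of the observed nodes of $D$ whose parents are all observed. A hidden $Z$ counts as an unobserved parent.
- If $Z$ is hidden and finite, the *core* $C$ consists of the children of $Z$ that neither lie in $A$ nor descend from a node of $A$. Otherwise $C=\emptyset$.

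For $v\in R$, the residual $U_v$ can be computed from the observed data by inverting $f_v$. Hence the *baseline*
$$B=(X_{N\cap O},\,U_R)$$
is an invariant representation.

All ancestors in $D$ of a core node lie in $R\cup C$, and nodes in $R\cup C$ have no hidden parent in $V$. Therefore
$$X_C(z)=\Phi^B_z(U_C)$$
for triangular diffeomorphisms $\Phi_z^b$ of $\mathbb R^C$ that depend smoothly on $b$.

**Theorem 1** (Generic invariants). *For every model and almost every perturbation of it, $\Gamma$ is invariant if and only if $\Gamma=\gamma(B,X_C)$ for a Borel function $\gamma$ satisfying*
$$\gamma(b,\Phi^b_z(u))=\gamma(b,\Phi^b_{z'}(u))\quad\text{for all }z,z'\text{ and almost all }(b,u).\tag{1}$$
*In particular, if $Z$ is observed or real-valued, the invariants are exactly the functions of $B$.*

The exceptional set of perturbations does not depend on $\Gamma$ or on the noise density. No continuity of $\Gamma$ is assumed.

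The proof, in Appendix A.1, has three steps. **(a)** We give a spanning condition under which the constraints from all values of a hidden variable erase a set of coordinates. This is an accessibility argument in the spirit of Chow [1939]. **(b)** We show that the condition holds generically. **(c)** We apply it to every node of $D\setminus(R\cup C)$.

## 5 Solution of the Existence Problem

It remains to solve (1) when $C\neq\emptyset$. Let $C_1$ be the set of core nodes with no ancestor in $D$. It contains the first node of $C$.

**Theorem 2** (Invariants of the core). *Let $Z$ be hidden with $k$ values, and let $C\ne\emptyset$.*

**(a)** *Let $k=2$. For almost every perturbation, there is a Borel map $\pi$ that selects one point from almost every orbit of $\Phi^b_1\circ(\Phi^b_0)^{-1}$. The invariants are exactly the functions of $(B,\pi(B,X_C))$.*

**(b)** *Let $k\ge3$, and suppose the core nodes have additive noise. Write $X_{C_1}(z)=m(B,z)+U_{C_1}$, and let $\Lambda_b$ be the group generated by the vectors $m(b,z)-m(b,z')$. For almost every perturbation:*

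- *If $k\ge|C_1|+2$, the invariants are exactly the functions of $B$.*
- *If $k\le|C_1|+1$, then $\Lambda_B$ is almost surely a lattice of rank $k-1$, and the invariants are exactly the functions of $(B,\;X_{C_1}\bmod\Lambda_B)$.*

**(c)** *Additivity cannot be dropped in (b). For every $k\ge3$, there is a model on $Z\to X$ such that all its small perturbations have non-constant invariants.*

The proof is in Appendix A.2. Together, the theorems give a graphical answer to the question of Fawkes and Evans.

**Corollary 1.** *Suppose that $C=\emptyset$, or $k=2$, or the core has additive noise. Almost every perturbation admits a non-constant invariant if one of the following holds:*

1. *some non-descendant of $Z$ is observed;*
2. *some descendant of $Z$ is observed together with all its parents;*
3. *$Z$ is hidden and finite, and $k\le|C_1|+1$.*

*If none holds, almost every perturbation admits only constants.*

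In the remaining case, Theorem 1 still describes the invariants exactly, and Theorem 2(c) shows that the graph and $k$ alone cannot decide existence.

## 6 Conclusions

For an observed or continuous $Z$, non-descendants and residuals generically account for all counterfactual invariants. Any other invariant, such as $X-Z$ in Section 3, depends on a special form of the mechanisms. A hidden discrete $Z$ can leave further invariants, which are periodic under the assumptions of Theorem 2(b). Our analysis requires every node in $V$ to be continuous and to have its own invertible noise. It does not cover deterministic nodes or mixtures of discrete and continuous nodes.

## A Appendix

Throughout, $f_v$ denotes the perturbed mechanism, and $\nabla$ is the gradient in its real parents. A function *ignores* a coordinate if it agrees almost everywhere with a function that does not depend on that coordinate.

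A smooth vector field $\eta$ *annihilates* a bounded measurable function $g$ if $\eta g=0$ in the sense of distributions. This property is preserved by smooth changes of coordinates and by linear combinations with smooth coefficients. The field $\partial_v$ annihilates $g$ exactly when $g$ ignores coordinate $v$.

### A.1 Proof of Theorem 1

**(a) Erasing coordinates.** Let $w$ be ordered Euclidean coordinates, let $t=w_h$ be one of them, and let $S$ be a set of indices after $h$. Consider a smooth field
$$\eta=a_h\partial_h+\sum_{v\in S}a_v\partial_v,\tag{2}$$
where each $a_v$ depends only on $w_{\le v}$. Write $a_v(s)$ for $a_v$ with $t$ replaced by $s$. For $v\in S$, the spanning condition is:

> **(Span$_v$)** For almost every $w_{<v}$ and *every* $w_v$, the vectors $(a_i(s))_{i\in S,\,i\le v}$, for $s\in\mathbb R$, span $\mathbb R^{\{i\in S:\,i\le v\}}$.

**Lemma 1.** *Suppose $g$ ignores $t$, is annihilated by $\eta$, and (Span$_v$) holds for all $v\in S$. Then $g$ ignores $w_v$ for all $v\in S$.*

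*Proof.* Regard $g$ as a function of the coordinates other than $t$, and let $\eta_s=\sum_{v\in S}a_v(s)\partial_v$. The pairing of $\eta_sg$ with a test function is continuous in $s$ and vanishes for almost every $s$. So every $\eta_s$ annihilates $g$.

Let $v$ be the last element of $S$, and let $\Omega$ be the open set on which the vectors in (Span$_v$) span. Locally on $\Omega$, the field $\partial_v$ is a smooth combination of finitely many $\eta_s$. Hence $\partial_vg=0$ on $\Omega$.

Write $\Omega$ as a countable union of open boxes. On each box, $g$ ignores $w_v$. By (Span$_v$), almost every line in direction $v$ lies entirely in $\Omega$. Since a line is connected, $g$ is almost everywhere constant on almost every such line. Thus $g$ ignores $w_v$.

We may now delete the term $a_v\partial_v$ from $\eta$ and repeat with $S\setminus\{v\}$. ∎

**(b) Generic spanning.** We need two nondegeneracy facts.

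**Lemma 2.** *Fix $z\ne z'$. For almost every $(\theta,u)$:*

1. *For each $v\in D$, the parent values of $v$ (including $Z$ if it is a parent) differ under $z$ and $z'$, and $X_v(z)\ne X_v(z')$.*
2. *If $v$ equals or descends from $h\in V$, then $\partial X_v(z)/\partial u_h\ne0$.*

*Proof.* Use induction on $v$, fixing $u$ and $\theta_{<v}$.

For 1, either $Z$ or a node of $D$ is a parent of $v$, so the parent values $p,p'$ differ. Then $f_v(p,u_v)-f_v(p',u_v)$ is a non-constant affine function of $\theta_v$, and its zero set is null.

For 2, the case $v=h$ is $\partial_uf_h>0$. Otherwise $\partial p/\partial u_h\ne0$ by induction. The derivative $\nabla f_v(p,u_v)\cdot\partial p/\partial u_h$ is again a non-constant affine function of $\theta_v$. ∎

For each $\theta$, the coordinate changes below are diffeomorphisms. So Lemma 2 also holds almost everywhere in the new coordinates.

**Lemma 3.** *Suppose each $a_v$, $v\in S$, is a smooth function of $(\theta_{\le v},w_{\le v})$. Suppose also that for each $v\in S$ and almost every $(\theta_{<v},w_{<v})$, there are continuous curves $p(s),p'(s)$ of parent values and a continuous vector $\tau(s)$, none depending on $(\theta_v,w_v)$, such that:*

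1. *$p$ is injective near $t$, $p(t)\ne p'(t)$, and $\tau(t)\ne0$.*
2. *If $q(p(s))=q(p'(s))=0$ and $\nabla q(p'(s))=0$, then adding $q$ to $\theta_v$ adds $\kappa\,\nabla q(p(s))\cdot\tau(s)$ to $a_v(s)$. Here $\kappa$ is smooth and nowhere zero as a function of $w_v$, and does not depend on $q$.*

*Then for almost every $\theta$, (Span$_v$) holds for all $v\in S$.*

*Proof.* Use induction on $v\in S$, and let $r$ be the number of earlier elements of $S$. The set of $(\theta,w_{<v})$ for which spanning fails at some $w_v$ is the projection of a closed set, so it is measurable. By Fubini's theorem, it suffices to fix a typical $(\theta_{<v},w_{<v})$ and show that the bad $\theta_v$ form a null set.

By induction, there are $s_1,\dots,s_r$ whose vectors, restricted to the first $r$ coordinates, form a basis. By hypothesis 1, we can choose $s_{r+1},s_{r+2}$ near $t$ so that, for $j=1,2$, we have $\tau(s_{r+j})\ne0$ and the point $p(s_{r+j})$ occurs only once in the list
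$$p(s_i),\ p'(s_i)\qquad(1\le i\le r+2).$$
Choose $q_1,q_2\in\mathcal Q_v$ vanishing at all listed points. Require $\nabla q_j$ to vanish at all of them except $p(s_{r+j})$, where $\nabla q_j\cdot\tau(s_{r+j})=1$.

Fix any $\theta_v$ and add $c_1q_1+c_2q_2$ to it. This leaves $a_v(s_1),\dots,a_v(s_r)$ unchanged and adds $c_j\kappa_j(w_v)$ to $a_v(s_{r+j})$.

If spanning fails at $w_v$, the vectors at $s_{r+1}$ and $s_{r+2}$ are linear combinations of the first $r$ vectors. The coefficients are determined by the first $r$ coordinates. The last coordinate then determines both $c_1$ and $c_2$ as smooth functions of $w_v$. So the bad pairs $(c_1,c_2)$ lie in the image of a smooth map $\mathbb R\to\mathbb R^2$, which is null. Fubini's theorem finishes the proof. ∎

**(c) Application to the causal model.** Let $\Gamma$ be invariant. After composing with a Borel injection, we may assume that it takes values in $[0,1]$. There is a function $g$ such that, for every $z$,
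$$g(u)=\Gamma(F_z(u)_O,z)\quad\text{for almost every }u.$$
Fix $z\ne z'$. We apply Lemmas 1 and 3 in three cases. None of the fields depends on $\Gamma$, and only finitely many are used.

*Case 1: a hidden node $h\in V$.* Let $S$ be the set of children of $h$ in $D$. Put $x=F_z(u)$ and $x'=F_{z'}(u)$. Use the triangular coordinates
$$w_v=x_v\ \text{ for }v\in N\cup\{h\}\cup S,\qquad w_v=u_v\ \text{ otherwise}.$$
Varying $x_h$ with the rest of $x$ fixed changes only the noise of $h$ and of its children. It therefore changes only $t=w_h$ among these coordinates. Since $h$ is hidden, $g$ ignores $t$.

Let $\eta$ be the field $\partial/\partial x'_h$ of the coordinates $x'$. It also annihilates $g$. It changes only the noise of $h$ and of its children, and $x_v=x'_v$ for $v\in N$. So $\eta$ has the form (2).

For $v\in S$, let $p,p'$ be the parent values under $z,z'$. Differentiating $x_v=f_v(p,u_v)$ and $x'_v=f_v(p',u_v)$ along $\eta$, and using $\eta(x'_v)=0$, gives
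$$a_v=\nabla f_v(p,u_v)\cdot\eta(p)-\frac{\partial_uf_v(p,u_v)}{\partial_uf_v(p',u_v)}\,\partial_hf_v(p',u_v).$$
A perturbation vanishing at $p$ does not change $u_v$. So hypothesis 2 of Lemma 3 holds with $\tau=\eta(p)$ and $\kappa=1$.

For hypothesis 1, the $h$-coordinate of $p(s)$ is $s$, so $p$ is injective. The $h$-coordinate of $\tau$ is a ratio of two values of $\partial_uf_h$, so it is nonzero. Finally, $p(t)\ne p'(t)$ by Lemma 2.

Hence $g$ is a function of $x_{N\setminus\{h\}}$ and $u_{D\setminus(S\cup\{h\})}$. Doing this for every hidden $h$ shows that, in the coordinates $(x_N,u_D)$, the function $g$ ignores $x_{N\setminus O}$ and $u_A$.

*Case 2: $Z$ is hidden and real.* Let $S$ be the set of children of $Z$. Take $t=z$ as a new first coordinate, followed by $w_v=x_v$ for $v\in N\cup S$ and $w_v=u_v$ otherwise. The vector $x$ is determined by the coordinates other than $t$, so $\Gamma(x_O)$ ignores $t$.

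By invariance, $\Gamma(x_O)$ is annihilated by the field $\eta=\partial/\partial z$ taken at fixed $u$. This field has the form (2), with
$$a_v=\nabla f_v(p,u_v)\cdot\eta(p).$$
The $Z$-coordinates of $p(s)$ and $\eta(p)$ are $s$ and $1$. So Lemma 3 applies with $\tau=\eta(p)$, $\kappa=1$, and $p'$ any constant other than $p(t)$. Thus $g$ ignores the noise of every child of $Z$.

*Case 3: $Z$ is hidden and finite, and $h\in A$.* Let $S$ be the set of children of $Z$ that are proper descendants of $h$. Use the coordinates $w=u$, with $t=u_h$. By Case 1, $g$ ignores $t$.

Put $x=F_z(u)$ and $u'=F_{z'}^{-1}(x)$. Thus $u$ and $u'$ explain the same input in two contexts. Since $Z$ is hidden, $g(u)=\Gamma(x_O)=g(u')$ almost everywhere. So $\eta=\partial/\partial u'_h$ annihilates $g$.

This field changes $u_v$ only if $v$ equals or descends from $h$. Also $u_v=u'_v$ unless $v$ is a child of $Z$. Hence $\eta$ has the form (2).

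For $v\in S$, let $\bar p$ be the values of its parents in $V$, and put $p=(\bar p,z)$ and $p'=(\bar p,z')$. Differentiating $f_v(p,u_v)=f_v(p',u'_v)$ gives
$$a_v=\frac{\big(\nabla f_v(p',u'_v)-\nabla f_v(p,u_v)\big)\cdot\eta(\bar p)}{\partial_uf_v(p,u_v)}.$$
Hypothesis 2 holds with $\tau=\eta(\bar p)$ and $\kappa=-1/\partial_uf_v(p,u_v)$.

Some parent of $v$ equals or descends from $h$. Lemma 2 at $(z,u)$ then shows that $p$ is injective near $t$, and at $(z',u')$ it shows that $\tau(t)\ne0$. Also $p\ne p'$ because $z\ne z'$. Thus $g$ ignores $u_S$.

*Conclusion.* In each setting, the applicable cases cover all of $D\setminus(R\cup C)$. Hence $g=\tilde g(B,U_C)$ almost everywhere. Setting
$$\gamma(b,x_C)=\tilde g\big(b,(\Phi_z^b)^{-1}(x_C)\big)$$
gives $\Gamma=\gamma(B,X_C)$. Since $B$ takes the same value under every intervention, a representation of this form is invariant exactly when (1) holds. ∎

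### A.2 Proof of Theorem 2

**(a)** Let $T=\Phi_1^b\circ(\Phi_0^b)^{-1}$. Condition (1) says that $\gamma(b,\cdot)$ is $T$-invariant almost everywhere.

On the coordinate $x_v$ of the first core node, $T$ acts by an increasing diffeomorphism $T_v$. By Lemma 2, $T_v(x_v)\ne x_v$ for almost every $(b,x_v)$. Each component interval of $\{T_v\ne\mathrm{id}\}$ is preserved by $T_v$.

Fix an enumeration of the rationals, and let $\rho$ be the first rational in the component containing $x_v$. Exactly one point of the orbit of $x_C$ has its $v$-coordinate between $\rho$ (included) and $T_v(\rho)$ (excluded). Call this point $\pi(b,x_C)$.

The map $\pi$ is Borel and constant on orbits, so every function of $(b,\pi)$ satisfies (1). Conversely, (1) gives $\gamma(b,x_C)=\gamma(b,\pi(b,x_C))$ almost everywhere.

**(b)** For $v\in C$, write $f_v=m_v(p,z)+u_v$, where $p$ now lists the parents in $V$. Let $D_0\subseteq R\cup C$ consist of the core nodes and their ancestors in $D$.

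The *level* of $v\in D_0$ is the largest number of core nodes on a directed path ending at $v$. Let $C_j$ be the set of core nodes of level $j$; this agrees with the earlier definition of $C_1$. A point $(b,x_C)$ determines the values of all nodes in $D_0$, without reference to $z$.

*Chains of counterfactuals.* Let $\Theta$ be the graph with two vertices, "data" and "noise", joined by one edge for each value $z$. Crossing edge $z$ from data to noise applies $(\Phi^b_z)^{-1}$, and crossing it the other way applies $\Phi^b_z$. Condition (1) says that $\gamma$ is invariant under every closed walk from the data vertex.

The fundamental group $G$ of $\Theta$ is free of rank $k-1\ge2$. Let $G^{(0)}=G$ and $G^{(j)}=[G^{(j-1)},G^{(j-1)}]$, and let $\Theta_j$ be the covering graph corresponding to $G^{(j)}$.

The *flow* of a walk is its signed number of crossings of each edge. The first homology of $\Theta_{j-1}$ is $G^{(j-1)}/G^{(j)}$. Hence two walks from the base point have the same endpoint in $\Theta_j$ exactly when they have the same flow in $\Theta_{j-1}$. This is the fact behind the embedding of Magnus [1939].

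For $j\ge2$, the group $G^{(j-1)}$ is free of infinite rank. So for each level $j\ge2$ we can fix $|C_j|+1$ closed walks from the base point of $\Theta_{j-1}$ with linearly independent flows. Let $L\ge2$ bound their lengths, and take $n_0\ge(n+1)L+k$.

*Claim.* Fix a starting point $(b,x_C)$, and let $v\in D_0$ have level $j$.

1. The value of $v$ after a closed walk in $\Theta$ depends only on the walk's endpoint in $\Theta_j$.
2. For almost every $\theta$, closed walks of length at most $L$ with different endpoints in $\Theta_j$ give different values of $v$.

We prove the claim by induction in topological order. If $v\in C_j$, its parents in $D_0$ have level at most $j-1$. So the change of $x_v$ along a walk with flow $c$ in $\Theta_{j-1}$ is
$$\sum_e c(e)\,m_v(p(e),z(e)).\tag{3}$$
Here edges are oriented from noise to data, $z(e)$ is the label of $e$, and $p(e)$ is the parent value at its data endpoint. This proves part 1.

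Distinct edges crossed by closed walks of length at most $L$ have distinct pairs $(p(e),z(e))$. For $j=1$, their labels differ. For $j\ge2$, either their labels differ, or their data endpoints differ and are separated by a parent of level $j-1$. By interpolation, the difference of (3) for two distinct flows is a non-constant affine function of $\theta_v$. This proves part 2, since there are finitely many such walks.

If $v\in R$, then $x_v=f_v(p,u_v)$ with $u_v$ fixed by $b$. Its parents in $D_0$ have level at most $j$, which gives part 1. One has level exactly $j$, so different endpoints give different $p$. They therefore give different $x_v$ for almost every $\theta_v$. The claim follows.

*Erasing the levels $j\ge2$.* The $|C_j|+1$ chosen walks fix all nodes of lower level. By (3), they translate $x_{C_j}$ by vectors that depend only on $b$ and the lower levels.

Their flows are linearly independent, so for each $v\in C_j$ the displacements of $x_v$ form a surjective affine function of $\theta_v$. No node of $C_j$ is an ancestor of another, so these displacements do not depend on $\theta_i$ for other $i\in C_j$.

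By Kronecker's theorem, almost every family of $d+1$ vectors generates a dense subgroup of $\mathbb R^d$. By Fubini's theorem, our translations therefore generate a dense subgroup for almost every $\theta$ and almost every $(b,x_C)$.

Translation is continuous in $L^1_{\mathrm{loc}}$. So a bounded function invariant under a dense group of translations is almost everywhere constant. Applying this from the highest level down to level 2 shows that $\gamma$ depends only on $(b,x_{C_1})$.

*Level 1.* Condition (1) now says exactly that $\gamma(b,\cdot)$ is invariant under $\Lambda_b$. Fix a value $z_0$. The $k-1$ generators $m(b,z)-m(b,z_0)$ form a surjective affine function of $\theta$. Generically, they generate a dense subgroup if $k-1>|C_1|$, and they are linearly independent otherwise. These are the two stated cases.

**(c)** We use the classical ping-pong construction. Choose pairwise disjoint closed arcs of $\mathbb R/\mathbb Z$ with nonempty interiors, one for each $z$, and let $J_z\subset\mathbb R$ be their preimages. Let $f(z,\cdot)$ be the increasing lift of a smooth circle diffeomorphism that maps the closure of the complement of the $z$-th arc into the interior of that arc.

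On the graph $Z\to X$, perturbations are constants $\theta_z$. All small perturbations preserve the inclusion $F_z(\mathbb R\setminus J_z)\subseteq J_z$, which also implies $F_z^{-1}(\mathbb R\setminus J_z)\subseteq J_z$.

Let $I$ be an open interval disjoint from every $J_z$. Start at a noise value in $I$ and follow a nonempty walk in $\Theta$ without backtracking. Consecutive labels differ, so after each step the current point lies in $J_z$, where $z$ is the last label used. Hence no walk joins two distinct noise values in $I$.

Let $E$ be the set of data values reachable from the open left half of $I$. It is a nonempty open set, and its indicator is invariant. It is disjoint from the image under $F_z$ of the open right half of $I$. So this indicator is not almost surely constant. ∎
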